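# On Hearing the Modularity and the Small Set Expansion of a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** DasGupta and Desai use the threshold rank of a regular graph to decide how to search for its communities. We ask how much all the threshold ranks, or even the whole spectrum, reveal about modularity. Let $G$ be cospectral with a regular graph of modularity at least $1-\varepsilon$. We show that $G$ can have modularity at most $\varepsilon$. If $G$ is vertex-transitive, its modularity is $1-O(\sqrt{\varepsilon\ln(1/\varepsilon)})$. This bound is tight even when both graphs are connected unweighted Cayley graphs of one abelian group, and the same construction gives cospectral yes- and no-instances of the small-set expansion problem. If both graphs are unweighted abelian Cayley graphs and the number of nodes is a prime power, the bound improves to $1-O(\varepsilon\ln^2(1/\varepsilon))$.

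*Keywords:* modularity clustering, small-set expansion, threshold rank, cospectral graphs

## 1. Introduction and Definitions

Throughout, graphs are finite, simple, undirected, unweighted and regular. Let $G=(V,E)$ have $n$ nodes and degree $d$. We use the following notation, most of it from [7].

**(a)** $\widehat A(G)$ is the adjacency matrix divided by $d$. By the eigenvalues of $G$ we mean those of $\widehat A(G)$. Inner products and Fourier coefficients of functions are taken with respect to the uniform probability measure.

**(b)** The *threshold rank* $\mathrm{rank}_\tau(G)$ counts the eigenvalues of absolute value above $\tau$. Two graphs are *cospectral* if their adjacency matrices have the same multiset of eigenvalues. They then share $n$, $d$ and every threshold rank.

**(c)** A non-empty set $S\subseteq V$ has *measure* $\mu(S)=|S|/n$. Its *expansion* $\Phi(S)$ is the number of edges leaving $S$ divided by $d|S|$, and its *density* is $\mathsf D(S)=1-\Phi(S)$. Thus $\mu(S)\mathsf D(S)=\langle 1_S,\widehat A(G)1_S\rangle$.

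**(d)** The *modularity* of a partition $\mathbf S$ of $V$ into communities is
$$\mathsf M(\mathbf S)=1-\sum_{S\in\mathbf S}\mu(S)\Phi(S)-\sum_{S\in\mathbf S}\mu(S)^2. \tag{1}$$
The first sum is the fraction of edges that are cut. The second is the probability that two independent uniform nodes share a community. $\mathsf{OPT}(G)$ is the maximum of $\mathsf M(\mathbf S)$.

**(e)** In the *small-set expansion problem* with parameters $(\varepsilon,\delta)$, a yes-instance has a set of measure $\delta$ and expansion at most $\varepsilon$. In a no-instance every set of measure $\delta$ has expansion at least $1-\varepsilon$.

**(f)** An *abelian Cayley graph* is given by a finite abelian group $\Gamma$ and a set $T=-T\subseteq\Gamma\setminus\{0\}$, and joins $x$ to $x+g$ for all $g\in T$. It is vertex-transitive, and each character $\chi$ has the eigenvalue $\lambda(\chi)=\mathbb E_{g\in T}\,\chi(g)$. We write $e(x)=e^{2\pi ix}$ and $\mathbb T=\mathbb R/\mathbb Z$.

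DasGupta and Desai [7] studied how to tell $\mathsf{OPT}(G)\ge1-\varepsilon$ from $\mathsf{OPT}(G)\le\varepsilon$ for $\varepsilon=10^{-6}$. Their sub-exponential algorithm builds on [1] and branches on a threshold rank. Polynomial time is now known to suffice, since $\mathsf{OPT}$ can be approximated within an additive $0.3790$ [10]. Both algorithms use much more than eigenvalues. This suggests the question studied here:

> *If $G$ has the same spectrum as a graph of modularity at least $1-\varepsilon$, how small can $\mathsf{OPT}(G)$ be?*

We know of no earlier work on this question. Eigenvalue inequalities for modularity appear in [9]. Cospectral Cayley graphs were constructed in [3, 16], and cospectral regular graphs of different connectivity in [11]. Closest to our main construction is a result of Raghavendra, Steurer and Tulsiani [17, Theorem 3.5]. Assuming the Small-Set Expansion Hypothesis, they show that it is hard to tell graphs that split into many non-expanding sets from graphs with a Gaussian expansion profile. We obtain a gap of this kind unconditionally, between Cayley graphs with exactly the same spectrum.

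## 2. Our Result

**Theorem 2.1.** *Let $0<\varepsilon\le1/e$.*

**(a)** *For some $d=d(\varepsilon)$ there are infinitely many pairs $G,H$ of connected cospectral $d$-regular graphs with $\mathsf{OPT}(H)\ge1-\varepsilon$ and $\mathsf{OPT}(G)\le\varepsilon$.*

**(b)** *If $G$ and $H$ are cospectral, $\mathsf{OPT}(H)\ge1-\varepsilon$, and $G$ is vertex-transitive, then*
$$\mathsf{OPT}(G)\ge1-13\sqrt{\varepsilon\ln(1/\varepsilon)}.$$

**(c)** *For every integer $q\ge2$, some abelian group has two connected cospectral Cayley graphs $G,H$ with the following properties:*

- *the nodes of $H$ can be partitioned into $q$ sets, each of measure $1/q$ and expansion at most $\varepsilon/2$;*
- *every set $S$ of nodes of $G$ with $0<\mu(S)\le1/2$ satisfies*
$$\Phi(S)\ge\tfrac1{20}\min\Big\{1,\sqrt{\varepsilon\ln(1/\mu(S))}\Big\}\qquad\text{and}\qquad\Phi(S)\ge1-\mu(S)^{\varepsilon/9}-\varepsilon/2.$$

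*If $q\ge2/\varepsilon$, then $\mathsf{OPT}(H)\ge1-\varepsilon$ and $\mathsf{OPT}(G)\le1-\frac1{40}\sqrt{\varepsilon\ln(1/\varepsilon)}$.*

**(d)** *If $G$ and $H$ are cospectral abelian Cayley graphs, $\mathsf{OPT}(H)\ge1-\varepsilon$, and $n$ is a prime power, then*
$$\mathsf{OPT}(G)\ge1-70\,\varepsilon\ln^2(1/\varepsilon).$$

**Remark 2.2 (what the spectrum decides).** By (a), no function of the spectrum solves the gap problem of [7]. On vertex-transitive graphs some function does, since (b) gives $\mathsf{OPT}(G)>0.95$ when $\varepsilon=10^{-6}$.

Small-set expansion cannot be decided from the spectrum even for abelian Cayley graphs. For large $q$, the graphs $H$ and $G$ of (c) are a yes-instance and a no-instance with parameters $(\varepsilon,1/q)$. Their conductances are $O(\varepsilon)$ and $\Omega(\sqrt\varepsilon)$, so a single spectrum attains both sides of Cheeger's inequality up to constant factors. By (d), for small $\varepsilon$ the modularity gap in (c) cannot occur in abelian groups of prime-power order.

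Parts (c) and (d) are the main contribution. Parts (a) and (b) are short applications of known methods.

*Proof of Theorem 2.1.*

### Part (a): Regular graphs

We use Sunada's method [18] with the points and lines of a projective plane, as in [4].

Fix a prime $p\ge4/\varepsilon$ and a large integer $N$. Assign a collineation $\sigma_{ij}$ of the projective plane over $\mathbb F_p$ to each pair $1\le i<j\le N$. The graph $G_1$ has a node $(i,x)$ for every index $i$ and point $x$, and joins $(i,x)$ to $(j,\sigma_{ij}x)$. Define $H_1$ in the same way with lines in place of points. Both graphs are simple and $(N-1)$-regular. The point–line incidence matrix $B$ is invertible, and $I_N\otimes B$ intertwines the two adjacency matrices. Hence $G_1$ and $H_1$ are cospectral.

First let the $\sigma_{ij}$ be independent uniform translations of the affine plane. These fix each point at infinity. On the affine part of $G_1$, the adjacency matrix splits into one Hermitian $N\times N$ block for each character of $\mathbb F_p^2$. The trivial character gives the adjacency matrix of $K_N$. Any other block has independent mean-zero entries of modulus one above the diagonal, so its fourth power has expected trace at most $2N^3$. For large $N$ we can therefore fix translations for which all non-trivial eigenvalues of the affine part have absolute value at most $\varepsilon/4$. We also require $2/(N-1)\le\varepsilon/4$.

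Now replace $\sigma_{12}$ by a Singer cycle, that is, a collineation that permutes all the points in one cycle. This changes $\widehat A(G_1)$ by at most $\varepsilon/4$ in operator norm. Without the edges above the pair $\{1,2\}$, the affine part is still connected, because its spectral gap drops by at most $\varepsilon/4$. Each point at infinity gives a copy of $K_N$ minus an edge. The Singer cycle links all these pieces. So $G_1$ is connected, and by cospectrality so is $H_1$.

Let $X$ range over an infinite family of graphs of fixed degree whose non-trivial eigenvalues have absolute value at most $\varepsilon/4$ [15]. The tensor products $G=G_1\otimes X$ and $H=H_1\otimes X$ are connected and cospectral.

Partition $H$ according to the parallel class of the line, with the line at infinity as a class of its own. Every community has measure at most $1/p$, and only edges above $\{1,2\}$ are cut. Hence $\mathsf{OPT}(H)\ge1-\varepsilon$.

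The affine part $U$ of $G$ has measure $1-\beta$ with $\beta\le1/p$. Comparing with the graph before $\sigma_{12}$ was replaced, every partition satisfies
$$\sum_S\mu(S)\mathsf D(S)\le\sum_S\frac{\mu(S\cap U)^2}{1-\beta}+\frac\varepsilon4+\beta+\frac\varepsilon4\le\sum_S\mu(S)^2+2\beta+\frac\varepsilon2 .$$
Hence $\mathsf{OPT}(G)\le\varepsilon$.

### Part (b): Vertex-transitive graphs

We round a spectral embedding, as in the proofs of higher-order Cheeger inequalities [14], using correlated sampling [13].

Take a partition of $H$ of modularity at least $1-\varepsilon$. Let $f_i$ be orthonormal eigenfunctions of $H$ with eigenvalues $\lambda_i$, and put $\nu_i=\sum_S\langle1_S,f_i\rangle^2$. By Parseval's identity, (1) and the Cauchy–Schwarz inequality,
$$\sum_i\nu_i=1,\qquad\sum_i\nu_i(1-\lambda_i)\le\varepsilon,\qquad\nu_i\le\max_S\mu(S)\le\sqrt\varepsilon .$$
So the number $r$ of eigenvalues that are at least $1-2\varepsilon$ satisfies $r\ge1/(2\sqrt\varepsilon)$.

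Let $\Pi$ be the projection matrix onto the corresponding eigenspaces of $G$. By transitivity, its diagonal entries all equal $r/n$. Thus $(n/r)\Pi$ is the Gram matrix of unit vectors $y_v\in\mathbb R^r$, and
$$\mathbb E_{\{u,v\}\in E}\,|y_u-y_v|^2\le4\varepsilon,\qquad\mathbb E_{u,v\in V}\,(y_u\cdot y_v)^2=1/r\le2\sqrt\varepsilon .$$

Let $s=2\sqrt{\ln(1/\varepsilon)}$, and let $g_v$ be the Gaussian density with mean $sy_v$ and identity covariance. Draw a sequence of independent uniform points from the region under the graph of $\max_vg_v$. Each node $v$ selects the first point under the graph of $g_v$, and nodes that select the same point form a community.

Let $\Delta$ be the total variation distance between $g_u$ and $g_v$. Then $u$ and $v$ share a community with probability $(1-\Delta)/(1+\Delta)$, and
$$\Delta\le\frac{s\,|y_u-y_v|}{\sqrt{2\pi}},\qquad1-\Delta\le\int\sqrt{g_ug_v}=e^{-s^2|y_u-y_v|^2/8}.$$
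The expected fraction of cut edges is therefore at most $4s\sqrt{\varepsilon/(2\pi)}\le4\sqrt{\varepsilon\ln(1/\varepsilon)}$. At most an $8\sqrt\varepsilon$ fraction of all pairs have $y_u\cdot y_v>1/2$. Every other pair shares a community with probability at most $e^{-s^2/8}=\sqrt\varepsilon$. The claim follows from (1).

### Part (c): Cospectral Cayley graphs

We start from two random walks on a torus, one with good communities and one without. Steps 1 and 2 make their spectra equal. Step 3 makes the walks finite and rational, and Step 4 removes the weights.

Put $t_0=\varepsilon/4$, and let $\eta>0$ be sufficiently small in terms of $\varepsilon$. Every $O(\eta)$ below hides an absolute constant. For $t>0$, let
$$h_t(x)=\sum_{a\in\mathbb Z}e^{-ta^2}e(ax).$$
This is the strictly positive density on $\mathbb T$ of a centered Gaussian of variance $t/(2\pi^2)$.

Let $u$ be an even real function on a torus, and let $a\neq0$ be a frequency with $\hat u(a)\ne0$. The *type* of the pair $\pm a$ is $(\hat u(a),\gcd(a))$. The second component is needed in Step 3.

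**Step 1: Matching the large eigenvalues.** Let $\gamma=t_0/j_0$, where the integer $j_0$ is so large that $\langle1_I,h_\gamma*1_I\rangle\ge(1-\eta)/q$ for an arc $I$ of length $1/q$. Start with the following densities on $\mathbb T$:
$$u=h_{t_0},\qquad u'=e^{-t_0}h_\gamma+1-e^{-t_0}.$$
Say that a frequency has *level* $j$ if its Fourier coefficient is $e^{-j\gamma}$. In both densities, every non-zero frequency has an integer level $j\ge j_0$.

To *attach* $(j,c)$ to a density means to multiply it by $h_{j\gamma}(cz)$, where $z\in\mathbb T$ is a new variable. Old frequencies keep their types. Exactly one new pair has level $j$, and its gcd is $c$. All other new frequencies with non-zero coefficient have integer levels above $j$. Each level still contains finitely many frequencies.

Choose $J$ with $e^{-J\gamma}\le\eta$, and process $j=j_0,\dots,J$ in order. Whenever one density has fewer pairs of type $(e^{-j\gamma},c)$ than the other, attach $(j,c)$ to it. After finitely many attachments, the pairs of level at most $J$ have the same multiset of types in the two densities.

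We keep the names $u,u'$, and regard a function as constant in any variable that it does not involve. The density $u$ is a product of factors $h_{t_i}(c_ix_i)$ with all $t_i\ge t_0$. At non-zero frequencies, both $\hat u$ and $\hat u'$ lie in $[0,e^{-t_0}]$.

**Step 2: Absorbing the small eigenvalues.** Truncate both Fourier series to a symmetric box that contains all frequencies of level at most $J$. The series converge uniformly, so for a large box the truncations $u_\circ,u'_\circ$ are strictly positive.

Let $\Omega$ and $\Omega'$ be the sets of pairs of level above $J$ that remain in $u_\circ$ and $u'_\circ$ respectively. Regard them as disjoint. Each such pair $\omega$ has a type $(\alpha_\omega,c_\omega)$ with $0<\alpha_\omega\le\eta$. Fix an integer $K>|\Omega|+|\Omega'|$, introduce new variables $y_{\omega,1},\dots,y_{\omega,K}$ for each $\omega$, and put
$$\rho=\prod_{\omega\in\Omega\cup\Omega'}\prod_{i=1}^K\Big(1+\frac{i\alpha_\omega}{K\eta}\cos(2\pi c_\omega y_{\omega,i})\Big),\qquad D=\sum_{\omega\in\Omega}\sum_{i=1}^K\frac{2\alpha_\omega}K\cos(2\pi c_\omega y_{\omega,i}).$$
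The Riesz product $\rho$ is non-negative and has mean $1$. Define $D'$ like $D$, with $\Omega'$ in place of $\Omega$, and let
$$Q=2\eta\rho+\eta+\frac{D^2+D'^2}{4\eta},\qquad v=u_\circ+Q-D,\qquad v'=u'_\circ+Q-D'.$$

Since $\eta+z^2/(4\eta)\ge z$ for all real $z$, both $Q-D$ and $Q-D'$ are non-negative. They have the same mean, which is at most $4\eta$ because $\int(D^2+D'^2)=\sum_\omega2\alpha_\omega^2/K\le2\eta^2$. So $v$ and $v'$ are strictly positive even trigonometric polynomials on a common torus $\mathbb T^M$. They have equal means, and
$$|\hat v(a)-\hat u(a)|\le5\eta,\qquad|\hat v'(a)-\hat u'(a)|\le5\eta\qquad(a\in\mathbb Z^M).$$

We claim that $v$ and $v'$ have the same multiset of types. Let $\omega\in\Omega$. The character $e(c_\omega y_{\omega,i})$ does not occur in $D^2+D'^2$. Its coefficient is therefore $(i-1)\alpha_\omega/K$ in $v$ and $i\alpha_\omega/K$ in $v'$. Counting the pair $\omega$ itself in $v$, each side receives exactly the types
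$$(i\alpha_\omega/K,\;c_\omega),\qquad i=1,\dots,K.$$
The case $\omega\in\Omega'$ is symmetric. All other frequencies that involve the new variables have equal coefficients in $v$ and $v'$, and the pairs of level at most $J$ were matched in Step 1. This proves the claim.

Let $F$ and $F'$ be the finite supports of $\hat v$ and $\hat v'$. By the claim, there is a bijection $\phi:F\to F'$ that fixes $0$, commutes with negation, and preserves coefficients and gcds.

**Step 3: Making the weights rational.** Let the integer $R$ bound the absolute values of all entries of vectors in $F\cup F'$. Let $L>2R^2$ be a sufficiently large multiple of $q\cdot R!$. On $\Gamma=\mathbb Z_L^M$, put $w(x)=v(x/L)$ and $w'(x)=v'(x/L)$. Then $\hat w$ agrees with $\hat v$ on $F$, reduced modulo $L$, and vanishes elsewhere. The same holds for $w'$ and $F'$.

The units modulo $L$ act on the frequencies by multiplication. A non-zero $a\in F$ has order $L/\gcd(a)$ in $\mathbb Z_L^M$. Suppose that $b\equiv ka\pmod L$ for a unit $k$ and non-zero $a,b\in F$. Each minor $a_ib_j-a_jb_i$ is divisible by $L$ and has absolute value below $L$, so $a$ and $b$ are parallel. They also have the same order, and hence the same gcd. Therefore $b=\pm a$. So distinct pairs of $F$ lie in distinct orbits, and likewise for $F'$.

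Since $a$ and $\phi(a)$ have the same order, $ka\mapsto k\phi(a)$ is a well-defined bijection between their orbits. For each order, equally many orbits remain unmatched on the two sides, and we match these in the same way. This extends $\phi$ to a permutation of $\mathbb Z_L^M$ with
$$\hat w'(\phi(a))=\hat w(a),\qquad\phi(ka)=k\phi(a)\quad\text{for all }a\text{ and all units }k.$$
Consequently $w'=Ww$, where
$$W_{x,y}=\frac1{|\Gamma|}\sum_a e\Big(\frac{\phi(a)\cdot x-a\cdot y}L\Big).$$
Each automorphism $e(1/L)\mapsto e(k/L)$ of the cyclotomic field permutes the terms of this sum. Hence the matrix $W$ is *rational*.

Choose an even, positive, rational-valued function $\tilde w$ within $\eta$ of $w$, and so close to $w$ that $W\tilde w$ is positive. Then $W\tilde w$ is also even and rational-valued, and its Fourier coefficients are those of $\tilde w$ permuted by $\phi$. Normalizing gives even rational probability measures $\nu,\nu'$ on $\Gamma$.

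The eigenvalues $\lambda_\nu(a)=\sum_x\nu(x)e(a\cdot x/L)$ form the same multiset as those of $\nu'$. Moreover,
$$\lambda_\nu(a)=\hat u(a)\pm O(\eta)\ \text{ for }a\in F,\qquad|\lambda_\nu(a)|=O(\eta)\ \text{ otherwise}, \tag{2}$$
and the same holds for $\nu',u',F'$.

**Step 4: Removing the weights.** We enlarge the group three times by a direct factor. Each time, the two spectra stay equal, the characters that are trivial on the new factor keep their eigenvalues, and all other eigenvalues have absolute value at most $\eta$.

*(i) Equalizing the orders.* Take the product of each measure with the uniform measure on the elements of order $L$ in $\mathbb Z_L^r$. These elements make up at least a $1-\sum_{j\ge2}j^{-r}$ fraction of $\mathbb Z_L^r$. So for large $r$ the new eigenvalues have absolute value at most $\eta$.

After clearing denominators, each measure is uniform on a multiset $\{\pm g_1,\dots,\pm g_s\}$ of elements of order $L$, with the same $s\ge1/\eta$ on both sides. Since $L>2$, we can choose the signs so that $g_i\ne-g_j$ for all $i,j$.

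*(ii) Reducing the multiplicities to two.* Take a prime $P>\max\{s,L\}$ and the lines
$$\ell_i=\{(z,\,iz+i^2):z\in\mathbb Z_P\}\subset\mathbb Z_P^2,\qquad i=1,\dots,s.$$
They have distinct directions and avoid the origin, and no three of them share a point. Use the generators $\pm(g_i,z)$ for $1\le i\le s$ and $z\in\ell_i$. Each has order $LP$ and multiplicity at most two.

Consider a character $(\chi,\psi)$ with $\psi$ non-trivial on $\mathbb Z_P^2$. The character $\psi$ is constant on at most one line $\ell_i$ and sums to zero on the others. If there is no such line, the eigenvalue is $0$. Otherwise it is
$$s^{-1}\,\mathrm{Re}\big(\chi(g_i)\psi(\ell_i)\big).$$
As $\chi$ varies, $\chi(g_i)$ takes each $L$-th root of unity equally often. So the new eigenvalues agree on the two sides.

*(iii) Reducing the multiplicities to one.* Let $m(g)\in\{0,1,2\}$ be the multiplicity of $g$. The number of elements of multiplicity one is $2\sum_gm(g)-\sum_gm(g)^2$. By Parseval's identity it is the same on the two sides. List these elements as $\pm k_1,\dots,\pm k_b$, and add the factor $\mathbb Z_2^b$.

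Replace each element $g$ of multiplicity two by one copy of every $(g,z)$. Replace $\pm k_i$ by the elements $(\pm k_i,z)$ with $z_i=0$. The result is a symmetric *set* that avoids zero.

For $\psi(z)=(-1)^{z_i}$, the eigenvalue at $(\chi,\psi)$ is $(sP)^{-1}\mathrm{Re}\,\chi(k_i)$. For every other non-trivial $\psi$ it is $0$. Each $k_i$ has order $LP$, so the new eigenvalues again agree.

We have obtained cospectral Cayley graphs $G$ (from $\nu$) and $H$ (from $\nu'$) on one abelian group $\Gamma\times\Lambda$. Their non-trivial eigenvalues are at most $e^{-t_0}+O(\eta)<1$, so both are connected.

**Step 5: Estimating the expansion.** Let $S$ be a set of nodes of measure $\mu$. Average $1_S$ over $\Lambda$ to get a function on $\Gamma$. Extend it to $f:\mathbb T^M\to[0,1]$, constant on the cubes of side $1/L$ centered at the points $x/L$.

This extension multiplies the Fourier coefficient at $a\in F\cup F'$ by $\prod_i\frac{\sin(\pi a_i/L)}{\pi a_i/L}$, which lies in $[1-\eta,1]$ for large $L$. Also, $0\le\hat u\le\eta$ outside $F$. By (2), Step 4 and Parseval's identity, in the graph $G$ we have
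$$\mu\,\mathsf D(S)=\sum_{a\in\mathbb Z^M}\hat u(a)|\hat f(a)|^2\pm O(\eta)\,\mu . \tag{3}$$
The same formula holds in $H$ with $u'$ in place of $u$.

*The graph $H$.* Split the first coordinate of $\Gamma$ into $q$ intervals of length $L/q$. For each of the resulting sets $S$, the function $f$ is the indicator of an arc of length $1/q$ in the first variable. Since $\hat u'(a,0,\dots,0)\ge e^{-t_0}e^{-\gamma a^2}$, formula (3) and the choice of $\gamma$ give
$$\mathsf D(S)\ge e^{-t_0}(1-\eta)-O(\eta)\ge1-\varepsilon/2.$$

*The graph $G$.* We need hypercontractivity of the heat semigroup. Weissler proved it on the circle, and it passes to products by the usual tensorization.

**Theorem 2.3** [19]**.** *For all $N\ge1$, $t>0$ and $g\in L^2(\mathbb T^N)$,*
$$\sum_{b\in\mathbb Z^N}e^{-t|b|^2}|\hat g(b)|^2\le\|g\|_{1+e^{-t}}^2 .$$

Write $u=\prod_{i=1}^Nh_{t_i}(c_ix_i)$. Let $g:\mathbb T^N\to[0,1]$ be the conditional expectation of $f$ given $(c_1x_1,\dots,c_Nx_N)$. It has mean $\mu$, and $\hat g(b)=\hat f(c_1b_1,\dots,c_Nb_N,0,\dots,0)$. Put
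$$\Psi(t)=\mu-\sum_be^{-t|b|^2}|\hat g(b)|^2=\mathbb E\big[g(x)\big(1-g(x+\sqrt t\,Z)\big)\big],$$
where $x$ is uniform and $Z$ is a centered Gaussian vector of covariance $I/(2\pi^2)$. Since all $t_i\ge t_0$, formula (3) gives
$$\Phi(S)\ge\Psi(t_0)/\mu-O(\eta).$$
Since $0\le g\le1$, Theorem 2.3 gives
$$\Psi(t)\ge\mu\big(1-\mu^{\tanh(t/2)}\big). \tag{4}$$
Taking $t=t_0$ and using $\tanh(\varepsilon/8)\ge\varepsilon/9$ proves the second bound on $\Phi(S)$.

For the first bound we use subadditivity, in the manner of Kindler and O'Donnell [12]. For $\xi_1,\xi_2,\xi_3\in[0,1]$,
$$\xi_1(1-\xi_3)\le\xi_1(1-\xi_2)+\xi_2(1-\xi_3).$$
Applying this along the points $x+j\sqrt{t_0}\,Z$, $j=0,\dots,k$, yields $\Psi(k^2t_0)\le k\Psi(t_0)$.

Let $\ell=\ln(1/\mu)\ge\ln2$ and $k=\lceil(t_0\ell)^{-1/2}\rceil$. Then $k^2t_0\ge1/\ell$ and $\ell\tanh(1/(2\ell))\ge0.42$, so (4) gives $\Psi(k^2t_0)\ge\mu/3$. Therefore
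$$\Phi(S)\ge\frac1{3k}-O(\eta)\ge\frac1{12}\min\{1,\sqrt{\varepsilon\ell}\}-O(\eta)\ge\frac1{20}\min\{1,\sqrt{\varepsilon\ell}\}.$$

*The modularity values.* If $q\ge2/\varepsilon$, the partition of $H$ has modularity at least $1-\varepsilon$. In $G$, every non-empty set satisfies
$$\Phi(S)+\mu(S)\ge\tfrac1{40}\sqrt{\varepsilon\ln(1/\varepsilon)}.$$
When $\mu(S)\ge\varepsilon^{1/4}/2$, this holds because $\sqrt\varepsilon\ln(1/\varepsilon)<1$. Otherwise it follows from the first bound on $\Phi(S)$. Summing with weights $\mu(S)$, as in (1), completes the proof of (c).

### Part (d): Prime-power order

In Step 3 the modulus $L$ had every small prime as a factor, so no small integer $k>1$ was a unit. When $n$ is a power of a prime $p$, at least half of the integers $1,\dots,k$ are units, for every $k$. Galois conjugation then carries much more information. Such arguments are classical for circulants of prime order [8]. Inequality (6) below is in the spirit of the treatment of invariant metrics in [2].

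Fix a partition of $H$ of modularity at least $1-\varepsilon$. For a group element $z$, let $\delta(z)$ be the probability that $x$ and $x+z$ lie in different communities, where $x$ is uniform. Then
$$1-\delta(z)=\sum_\chi\nu(\chi)\chi(z),\qquad\text{where}\quad\nu(\chi)=\sum_S|\widehat{1_S}(\chi)|^2 .$$
Here $\nu$ is a probability distribution on the characters, and $\nu(\chi)\le\sum_S\mu(S)^2\le\varepsilon$. We have $\delta(kz)\le k\delta(z)$, and the average of $\delta$ over the generators is at most $\varepsilon$. Hence
$$\mathbb E_{\chi\sim\nu}\big[1-\lambda(\chi^k)\big]\le\min\{1,k\varepsilon\}\qquad(k\ge1). \tag{5}$$

Transport $\nu$ to the characters of the group of $G$ by any bijection that preserves eigenvalues. For $p\nmid k$, the automorphism $e(1/n)\mapsto e(k/n)$ sends $\lambda(\chi)$ to $\lambda(\chi^k)$ in both graphs. So (5) holds in $G$ whenever $p\nmid k$. From now on we work in $G$.

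Write $\|e(\theta)\|=|\theta|$ for $|\theta|\le1/2$. For such $\theta$,
$$|\theta|\le\sum_{k\ge1,\ p\nmid k}\frac{1-\cos2\pi k\theta}{k^2}. \tag{6}$$
Indeed, if $\theta\neq0$, each term with $k\le1/(2|\theta|)$ is at least $8\theta^2$, and at least $1/(8|\theta|)$ of these $k$ are prime to $p$. Averaging (6) over $\chi\sim\nu$ and the generators $g$ of $G$, and applying (5), we get
$$\mathbb E_{\chi,g}\|\chi(g)\|\le\sum_{k\ge1}\frac{\min\{1,k\varepsilon\}}{k^2}\le4\varepsilon\ln(1/\varepsilon).$$

We round by intersecting independent random cuts, as in [5, 6]. Draw $t=\lceil2\pi\ln(1/\varepsilon)\rceil\le8\ln(1/\varepsilon)$ independent characters from $\nu$. For each of them, split the nodes $x$ according to whether $\chi(x)$ lies in a uniformly random half of the unit circle. Take the common refinement of these splits.

One split separates $x$ from $x+z$ with probability $2\,\mathbb E_\chi\|\chi(z)\|$. So the expected fraction of cut edges is at most $64\,\varepsilon\ln^2(1/\varepsilon)$.

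By Parseval's identity, $\mathbb E_z|\mathbb E_\chi\chi(z)|^2=\sum_\chi\nu(\chi)^2\le\varepsilon$. So all but a $4\varepsilon$ fraction of the elements $z$ satisfy $\mathbb E_\chi\mathrm{Re}\,\chi(z)\le1/2$. Since $1-\cos2\pi\theta\le2\pi|\theta|$, for these $z$ each split separates $x$ from $x+z$ with probability at least $1/(2\pi)$. The second sum in (1) therefore has expectation at most $4\varepsilon+e^{-t/(2\pi)}\le5\varepsilon$. Adding the two bounds proves (d). $\qquad\blacksquare$

## Further Research

The graphs in Theorem 2.1(c) have very large degree. Does the same gap occur between vertex-transitive graphs whose degree is independent of $\varepsilon$? We also do not know the right power of the logarithm in Theorem 2.1(d), or whether that part extends to Cayley graphs of non-abelian groups of prime-power order.
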